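# Nondominated sets for ideal-symmetric convex cones with any number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** Engau's geometric conditions for nondominance with respect to ideal-symmetric cones are extended from bicriteria problems to closed outcome sets with any number of criteria. For convex problems, his sufficient condition is completed to an exact test for outcomes that are not partially ideal. For a constant cone parameter, the nondominated set of a convex problem, if nonempty, is shown to be contractible, externally stable, and generated exactly by a family of nearest point problems. For a continuously varying parameter, these properties hold for all such problems if and only if the domination structure is pseudomonotone. For bounded concave Pareto sets, the test of an outcome that is not partially ideal reduces to comparisons with the rim of the Pareto set. It is coNP-complete for a piecewise linear class of such sets when the number of criteria is part of the input.

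**Keywords** Multicriteria optimization · Variable domination structures · Bishop-Phelps cones · External stability · Contractibility

## 1 Introduction

The trade-offs that a decision maker accepts usually depend on the outcome at which they are offered. Domination structures (Yu 1974) express this dependence by attaching a cone of dominated directions to every outcome. For a constant pointed convex cone, the theory is well developed. Under suitable closedness and compactness assumptions, the nondominated set is externally stable (Sawaragi et al. 1985), and for convex problems it is connected (Naccache 1978) and contractible (see Luc 1989). Its elements can be generated by single criterion problems with a reference point (Wendell and Lee 1977).

Engau (2008) proposes variable cones that are symmetric about the direction to the ideal point, and proves two theorems for two criteria. His Theorem 1 is a sufficient condition for nondominance in the convex case. He notes that it carries over to three criteria and leaves higher dimensions open. His Theorem 2 settles the concave case for one value of the cone parameter. He also observes that his single criterion problems involve the cone at the unknown solution, so that they test a candidate rather than generate one.

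Later work treats variable cones more generally. Eichfelder (2011, 2014), who calls the solutions considered here minimal elements, derives necessary and sufficient conditions by linear scalarization. Eichfelder and Ha (2013) characterize these solutions for Bishop-Phelps cones by a nonlinear functional built from the candidate, Eichfelder and Kasimbeyli (2014) study proper optimality, and Hirsch et al. (2011) use evolutionary algorithms. These characterizations concern one outcome at a time. The global results for constant cones do not apply, and dominance in Engau's model is not even transitive.

This paper removes the restriction on the dimension from both of Engau's theorems and, in the convex case, passes from a test for one outcome to a description of the whole nondominated set. Theorem 1 gives the exact test. Apart from its equality case, it could also be assembled from linear scalarization and the known dual of a Bishop-Phelps cone (Jahn 2009). The main results, which appear to be new, are Theorems 2 and 3. They show that, for a constant parameter, a nonempty nondominated set of a closed convex problem is externally stable, contractible, and generated by convex programs whose data are known in advance. They also identify exactly the continuously varying parameters for which this remains true. Theorems 4 and 5 extend the concave test and show that it becomes computationally hard.

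Section 2 fixes the terminology, and Sect. 3 introduces the model and the pseudomonotonicity assumption. The theorems are proved in Sect. 4 and applied in Sect. 5, and Sect. 6 concludes.

## 2 Terminology and notation

Let $m\ge2$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^m$. The nonnegative orthant is denoted by $\mathbb R^m_+$, the unit vectors by $e^i$, and the vector of ones by $\mathbf 1$. Write $y_{\min}=\min_i y_i$, and $y>0$ if $y_{\min}>0$. A set $S$ is *$\mathbb R^m_+$-convex* if $S+\mathbb R^m_+$ is convex, and *$\mathbb R^m_+$-concave* if $S-\mathbb R^m_+$ is convex.

Throughout, the outcome set $Y\subset\mathbb R^m$ is nonempty, closed and subject to minimization. As in Engau (2008), its *ideal point* $z$, with $z_i=\inf\{y_i:y\in Y\}$, is assumed to be finite and not in $Y$.

**Notation 1** The origin is placed at the ideal point, so $z=0$ and $Y\subset\mathbb R^m_+\setminus\{0\}$. The closed set $Y+\mathbb R^m_+$ is denoted by $\hat Y$. An outcome with $y_{\min}=0$ is called *partially ideal*.

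**Definition 1** Let $\mathcal D=\{D(y):y\in\mathbb R^m_+\}$ be a family of cones. Then $x$ *dominates* $y$, written $x\prec y$, if $y-x\in D(y)\setminus\{0\}$. The *nondominated set* $\mathrm N(Y,\mathcal D)$ consists of all $y\in Y$ that no $x\in Y$ dominates. It is *externally stable* if every other outcome is dominated by one of its elements. The *Pareto set* is $\mathrm N(Y,\mathbb R^m_+)$.

If $Y$ is $\mathbb R^m_+$-convex, let $\Pi$ be the nearest point map onto $\hat Y$. This map is continuous, and a point $x\in\hat Y$ satisfies
$$x=\Pi(p)\iff\langle x-p,u-x\rangle\ge0\ \text{ for all }u\in\hat Y.\tag{1}$$
The point $y^c=\Pi(0)$ belongs to $Y$. It is the Euclidean *compromise solution* (Yu 1973).

## 3 Model and preference assumption

Let $\gamma:\mathbb R^m_+\to(0,1]$ be a function, and define
$$\rho(y)=\gamma(y)\,y_{\min},\qquad h_y(d)=\langle d,y\rangle-\rho(y)\|d\|,\qquad D(y)=\{d\in\mathbb R^m:h_y(d)\ge0\}.$$
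From now on, $\mathcal D$ is this family. For constant $\gamma$ it is the ideal-symmetric model of Engau (2008, Proposition 4), whose Remark 9 also admits a variable $\gamma$.

The function $h_y$ is superadditive and positively homogeneous. It is nonnegative on $\mathbb R^m_+$, where $\langle d,y\rangle\ge y_{\min}\sum_i d_i\ge y_{\min}\|d\|$. Hence $D(y)$ is a closed convex cone containing $\mathbb R^m_+$, and all nondominated outcomes are Pareto outcomes. If $y\ne0$, then $\rho(y)<\|y\|$ and thus $h_y(y)>0$. If $y>0$, then $\langle d,y\rangle>0$ for all $d\in D(y)\setminus\{0\}$.

**Lemma 1** *Let $y\in\mathrm N(Y,\mathcal D)$.*

(i) *If $y>0$, then no point of $\hat Y$ dominates $y$.*

(ii) *If $y$ is partially ideal and $Y$ is $\mathbb R^m_+$-convex, then $y=y^c$.*

*Proof* (i) Let $y-d=x+p$ with $d\in D(y)$, $x\in Y$ and $p\in\mathbb R^m_+$. Then $y-x=d+p\in D(y)$, so $d+p=0$. It follows that $\langle d,y\rangle\le0$, and thus $d=0$.

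(ii) Here $\rho(y)=0$, so nondominance gives $\langle y,x-y\rangle\ge0$ for all $x\in Y$. This inequality extends to $\hat Y$, and (1) applies. □

**Example 1** Let $m=2$ and $\gamma\equiv1$. Then $(2,11)\prec(10,5)\prec(10,10)$, but $(2,11)\not\prec(10,10)$. Moreover, $(1,9)$ and $(9,1)$ dominate each other. Dominance is therefore neither transitive nor acyclic.

The following property will take the place of transitivity. Its name is borrowed from the analogous condition for operators (Karamardian 1976).

**Assumption 1** (*Pseudomonotonicity*) If $x,y\in\mathbb R^m_+$ and $y-x\in D(x)$, then $y-x\in D(y)$.

In words, a move from $x$ to $y$ that is judged a deterioration at $x$ is still judged so at $y$. Equivalently, dominance in the sense of Yu (1974) implies dominance in the sense of Definition 1.

**Lemma 2** *If $x,y\in\mathbb R^m_+$ and $y-x\in D(x)\setminus D(y)$, then $\rho(y)>\rho(x)+\|y-x\|$ and $x,y>0$. In particular, Assumption 1 holds for every constant $\gamma\in(0,1]$.*

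*Proof* With $d=y-x$,
$$0>h_y(d)-h_x(d)=\|d\|\,\big(\|d\|+\rho(x)-\rho(y)\big).$$
This is the asserted inequality. It implies $y_{\min}>\|y-x\|$, so $x,y>0$. For constant $\gamma\le1$ the inequality is impossible, because $|y_{\min}-x_{\min}|\le\|y-x\|$. □

**Example 2** Assumption 1 can fail for variable $\gamma$. It fails for $x=(11,9)$ and $y=(12,8)$ whenever $\gamma(x)=1/10$ and $\gamma(y)=1/2$.

## 4 Characterization and structure of the nondominated set

Call $n\ne0$ a *supporting normal* at $y\in Y$ if $\langle n,x\rangle\ge\langle n,y\rangle\ge0$ for all $x\in Y$. The point of the supporting hyperplane nearest to the ideal point is its *foot* $c=\langle n,y\rangle n/\|n\|^2$. It satisfies
$$\langle y-c,y\rangle=\|y-c\|^2=\|y\|^2-\langle n,y\rangle^2/\|n\|^2.\tag{2}$$

**Lemma 3** *Let $y\in Y$, $y>0$, have a supporting normal with foot $c$, and let $L=\{y+t(c-y):t>0\}$. If $\|y-c\|<\rho(y)$, then $y\in\mathrm N(Y,\mathcal D)$. If $\|y-c\|=\rho(y)$, then the set of outcomes dominating $y$ is $Y\cap L$.*

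*Proof* Let $x\in Y$ dominate $y$, and put $d=y-x$. Since $\langle d,c\rangle\le0$,
$$\rho(y)\|d\|\le\langle d,y\rangle\le\langle d,y-c\rangle\le\|d\|\,\|y-c\|.$$
This is impossible if $\|y-c\|<\rho(y)$. If $\|y-c\|=\rho(y)$, it forces $d$ to be a positive multiple of $y-c$, so $x\in L$. In that case (2) also gives $y-c\in D(y)$, so every point of $L$ dominates $y$. □

**Theorem 1** *Let $Y\subset\mathbb R^m$ be $\mathbb R^m_+$-convex and $y\in Y$, $y>0$. Then $y\in\mathrm N(Y,\mathcal D)$ if and only if there is a supporting normal $n$ at $y$ such that*

(i) $\langle n,y\rangle^2+\gamma(y)^2\|n\|^2y_{\min}^2>\|n\|^2\|y\|^2$, *or*

(ii) *the two sides in* (i) *are equal and the half-line $L$ of Lemma 3 contains no outcome.*

*It suffices to examine $n=y-w$, where $w$ is the projection of $y$ onto the closed convex cone $T$ generated by $y-\hat Y$. If this $n$ is zero, then $y$ is dominated.*

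*Proof* By (2), condition (i) means $\|y-c\|<\rho(y)$, and equality means $\|y-c\|=\rho(y)$. Sufficiency thus follows from Lemma 3.

Conversely, let $y$ be nondominated. Lemma 1 (i) gives $\langle d,y\rangle\le\rho(y)\|d\|$ for all $d\in y-\hat Y$. This set is convex, so $T$ is the closure of the set of its nonnegative multiples, and the inequality holds on $T$. The projection onto $T$ satisfies $\langle n,w\rangle=0$ and $\langle n,d\rangle\le0$ for all $d\in T$. Hence
$$\|w\|^2=\langle w,y\rangle\le\rho(y)\|w\|,$$
so $\|w\|\le\rho(y)<\|y\|$ and $n\ne0$. Since $\langle n,y\rangle=\|n\|^2$, the vector $n$ is a supporting normal with foot $c=n$, and $\|y-c\|=\|w\|\le\rho(y)$. Strict inequality gives (i). Equality gives (ii), by Lemma 3. □

**Remark 1** For $m=2$, condition (i) is the first sufficient condition in Engau (2008, Theorem 1), whose proof also uses $\langle n,y\rangle\ge0$. His second condition requires that the entire hyperplane contain no other outcome, whereas (ii) concerns one half-line. Sufficiency uses neither convexity nor closedness. Partially ideal outcomes are covered by Lemma 1 (ii): only $y^c$ can qualify, and a partially ideal $y^c$ does so exactly if it is the unique minimizer of $\langle y^c,\cdot\rangle$ on $Y$.

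**Remark 2** If $Y=\{C\xi:A\xi\le b\}$, then $T=\{ty-C\xi-p:A\xi\le tb,\ t\ge0,\ p\in\mathbb R^m_+\}$. The test then consists of one convex quadratic program and at most one linear program. For rational data, both are solvable exactly in polynomial time (Kozlov et al. 1980).

To generate nondominated outcomes, choose a reference point $r\in Y$ and consider
$$\mathrm{SCO}(r):\quad\text{Minimize }\|y\|\ \text{ subject to }\ r-y\in D(r)\ \text{ and }\ y\in Y.$$
The constraint follows Wendell and Lee (1977). In contrast to problem SCO2 of Engau (2008), the cone is taken at the known point $r$. Without transitivity, an outcome that dominates the solution need not be feasible for $\mathrm{SCO}(r)$, so the usual proof of nondominance is not available.

**Theorem 2** *Let $\gamma$ be constant or, more generally, continuous and such that Assumption 1 holds. Let $Y\subset\mathbb R^m$ be $\mathbb R^m_+$-convex. Then $\mathrm N(Y,\mathcal D)$ is nonempty if and only if it contains $y^c$, which is the case whenever $y^c>0$. If it is nonempty, the following hold.*

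(i) *For every $r\in Y$, problem $\mathrm{SCO}(r)$ has a unique optimal solution $S(r)$, and $S(r)$ is nondominated. Consequently, $\mathrm N(Y,\mathcal D)$ is externally stable, and*
$$\mathrm N(Y,\mathcal D)=\{S(r):r\in Y\}=\{r\in Y:S(r)=r\}.$$

(ii) *The homotopy $H(y,t)=\Pi((1-t)y)$, $0\le t\le1$, contracts $\mathrm N(Y,\mathcal D)$ within itself to $y^c$.*

*Proof* If $y^c>0$, then $y^c$ is a supporting normal at $y^c$ with foot $y^c$, so it is nondominated by Lemma 3.

To prove the rest of the first assertion and (ii), note that $H$ is continuous, $H(y,0)=y$ and $H(y,1)=y^c$. It therefore suffices to show that $x=H(y,t)$ is a nondominated outcome whenever $y$ is and $0<t\le1$. Assume that $x\ne y$. By (1), $H(y^c,t)=y^c$. Thus $y\ne y^c$, and $y>0$ by Lemma 1 (ii).

Put $d=y-x$ and $v=d/\|d\|$. Lemma 1 (i) gives $d\notin D(y)$, so Assumption 1 gives $d\notin D(x)$, that is, $\langle v,x\rangle<\rho(x)$. With $\beta=(1-t)\|d\|/t\ge0$ one has $x-(1-t)y=t(x-\beta v)$, and (1) becomes
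$$\langle x-\beta v,u-x\rangle\ge0\quad\text{for all }u\in\hat Y.$$
The choice $u=y$ yields $\beta\le\langle v,x\rangle<\rho(x)$. Hence every $u\in\hat Y\setminus\{x\}$ satisfies
$$\langle x-u,x\rangle\le\beta\langle v,x-u\rangle<\rho(x)\|x-u\|.$$
So no point of $\hat Y$ dominates $x$. As $x\in\hat Y$ and $\mathbb R^m_+\subset D(x)$, this also forces $x\in Y$. Therefore $x\in\mathrm N(Y,\mathcal D)$.

To prove (i), let $x$ be the unique point of least norm in the closed convex set $Z=\hat Y\cap(r-D(r))$, which contains $r$. Write $x=x'+p$ with $x'\in Y$ and $p\in\mathbb R^m_+$. Then $x'\in Z$ and $\|x'\|\le\|x\|$, so $x=x'$. Thus $x$ is the unique optimal solution of $\mathrm{SCO}(r)$. The main step is to show that
$$\text{there is no }w\in D(x)\text{ with }\langle w,x\rangle>0\text{ and }x-w\in\hat Y.\tag{3}$$

Suppose that such a $w$ exists, and put $d=r-x\in D(r)$. For small $\alpha>0$, the point $x-\alpha w$ lies in $\hat Y$ and has smaller norm than $x$. A contradiction therefore follows once $d+\alpha w\in D(r)$ is shown for all small $\alpha>0$. This is clear if $h_r(d)>0$. It is also clear if $d=0$, since then $D(x)=D(r)$.

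In the remaining case, $d\ne0$ and $h_r(d)=0$. Put $v=d/\|d\|$ and $\sigma=\langle v,x\rangle$. Then
$$0\le\sigma\le\rho(x).\tag{4}$$
The first inequality holds because $x$ has least norm on the segment $[x,r]\subset Z$. For the second, let $x^\varepsilon=x+\varepsilon r$ with $\varepsilon>0$. Superadditivity gives
$$h_r(r-x^\varepsilon)=h_r(d-\varepsilon r)\le h_r(d)-\varepsilon h_r(r)<0.$$
By Assumption 1, $h_{x^\varepsilon}(r-x^\varepsilon)<0$. Letting $\varepsilon\to0$ and using the continuity of $\rho$ yields $h_x(d)\le0$, which proves (4).

Since $\rho(r)=\langle v,r\rangle=\sigma+\|d\|$, the gradient of $h_r$ at $d$ is
$$\nabla h_r(d)=r-\rho(r)v=x-\sigma v.$$
If $w$ is a positive multiple of $v$, then $d+\alpha w\in D(r)$ because $D(r)$ is a cone. Otherwise $\langle v,w\rangle<\|w\|$, and then $\langle\nabla h_r(d),w\rangle>0$. Indeed, for $\sigma=0$ this is the hypothesis $\langle w,x\rangle>0$, and for $\sigma>0$ it follows from (4) that
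$$\langle x,w\rangle-\sigma\langle v,w\rangle>(\rho(x)-\sigma)\|w\|\ge0.$$
Hence $h_r(d+\alpha w)>0$ for small $\alpha>0$, and (3) is proved.

If $x>0$, then every nonzero $w\in D(x)$ has $\langle w,x\rangle>0$, so $x$ is nondominated by (3). If $x$ is partially ideal, then $D(x)=\{w:\langle w,x\rangle\ge0\}$, and (3) gives $\langle x,u-x\rangle\ge0$ for all $u\in\hat Y$. In this case $x=y^c$, which is nondominated because $\mathrm N(Y,\mathcal D)\ne\emptyset$.

Finally, a nondominated $r$ is the only feasible point of $\mathrm{SCO}(r)$, and any other $r$ satisfies $S(r)\prec r$. □

**Remark 3** The proof shows that $Y$ may be replaced by $\hat Y$ in $\mathrm{SCO}(r)$, which makes it a convex program. For $m=2$ one always has $y^c>0$. For instance, $y^c=(a,0)$ would give $y_1\ge a>0$ on $Y$ by (1), contrary to $z=0$. For $m=3$ the nondominated set can be empty, as it is for the segment from $(2,0,0)$ to $(0,2,0)$.

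The next result shows that Assumption 1 cannot be weakened in either part of Theorem 2.

**Theorem 3** *Let $m\ge2$ and let $\gamma$ be continuous. The following are equivalent.*

(i) *Assumption 1 holds.*

(ii) *$\mathrm N(Y,\mathcal D)$ is externally stable for every polytope $Y\subset\mathbb R^m$ with ideal point $0$ and $y^c>0$.*

(iii) *$\mathrm N(Y,\mathcal D)$ is connected for every such polytope.*

*Proof* Theorem 2 shows that (i) implies (ii) and (iii). Suppose that (i) fails. By Lemma 2, there are $x,y>0$ with $h_x(y-x)\ge0>h_y(y-x)$. Replacing $y$ by $y+\varepsilon x$ with small $\varepsilon>0$ makes the first inequality strict, by superadditivity, and preserves the second, by continuity.

Put $v=(y-x)/\|y-x\|$, $\tau_0=\langle v,x\rangle$ and $\tau_2=\langle v,y\rangle$. Then
$$0<\rho(x)<\tau_0<\tau_2<\rho(y)\le y_{\min}.$$
Hence $c=y-\tau_2v$ is positive and orthogonal to $v$. The line $p(\tau)=c+\tau v$ lies in the hyperplane $E=\{u:\langle c,u\rangle=\|c\|^2\}$, whose foot is $c$, and it passes through $x=p(\tau_0)$ and $y=p(\tau_2)$. Let $a^i=M(\mathbf 1-e^i)$ for $i=1,\dots,m$, with $M$ so large that $\langle c,a^i\rangle>\|c\|^2$ for all $i$.

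To show that (ii) fails, let $\tau_1$ be the least $\tau\in(\tau_0,\tau_2)$ with $\tau=\rho(p(\tau))$, and put $r=p(\tau_1)$. Let $b=(1+\delta)c$ with $\delta>0$. Since $h_x(x-c)>0$, one has $b\prec x$ for small $\delta$. The polytope
$$Y=\operatorname{conv}\{r,x,b,a^1,\dots,a^m\}$$
has ideal point $0$, is supported by $E$, and meets $E$ exactly in $[x,r]$. Its compromise solution satisfies
$$\|y^c-c\|^2\le\|y^c\|^2-\|c\|^2\le\|b\|^2-\|c\|^2,$$
so $y^c>0$ for small $\delta$.

Since $\|r-c\|=\rho(r)$, Lemma 3 shows that all outcomes dominating $r$ lie in $[x,r]$. Every point of this segment is dominated. Indeed, $b\prec x$, and $x\prec p(\tau)$ for $\tau_0<\tau\le\tau_1$ because $\langle v,p(\tau)\rangle=\tau\ge\rho(p(\tau))$. Thus $r$ is dominated, but not by a nondominated outcome.

To show that (iii) fails, let $Y=E\cap\mathbb R^2_+$ if $m=2$, and $Y=\operatorname{conv}\{c,y,a^1,\dots,a^m\}$ if $m\ge3$. In both cases, $Y$ is a polytope with ideal point $0$ and $y^c=c>0$. By Lemma 3, $c$ and $y$ are nondominated, whereas the point $x$ between them is dominated by $c$. It remains to show that all nondominated outcomes lie on the line through these points. For $m=2$ this is clear.

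For $m\ge3$, let $D_1(u)\subset D(u)$ denote the cones for $\gamma\equiv1$. Every $q\in[c,y]$ satisfies
$$\langle a^i-q,q\rangle-q_{\min}\|a^i-q\|\ge Mq_{\min}\big(m-1-\sqrt{m-1}\big)-2\|q\|^2.$$
For large $M$, the right-hand side is positive on the whole segment, so $a^i-q\in D_1(q)$ for all $i$ and $q$. Any $u\in Y\setminus[c,y]$ has the form $q+\sum_i\lambda_i(a^i-q)$ with $q\in[c,y]$ and $\lambda_i\ge0$. Hence $u-q\in D_1(q)$, and Lemma 2 for $\gamma\equiv1$ gives $u-q\in D_1(u)\subset D(u)$. So $u$ is dominated, and $\mathrm N(Y,\mathcal D)$ is disconnected. □

In the concave case, Engau (2008) compares an outcome with the two lexicographic optima. The following set takes over their role.

**Definition 2** Let the Pareto set $P$ of $Y$ be bounded and $\mathbb R^m_+$-concave. Let $F\subset Y$ be its closure, and let $K=F-\mathbb R^m_+$. The *rim* $R$ consists of the points of $F$ that are limits of points of $\partial K\setminus F$.

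**Theorem 4** *Let $\gamma$ be arbitrary, let the Pareto set $P$ of $Y\subset\mathbb R^m$ be bounded and $\mathbb R^m_+$-concave, and let $y\in P$, $y>0$. Then $y\in\mathrm N(Y,\mathcal D)$ if and only if no point of the rim dominates $y$.*

*Proof* Necessity holds because $R\subset Y$. For sufficiency, note that $F$ is compact and that $K$, the closure of $P-\mathbb R^m_+$, is convex. The function
$$\lambda(p)=\min\{s:p-s\mathbf 1\in K\}=\min_{f\in F}\max_i\,(p_i-f_i)$$
is therefore continuous and convex. It satisfies $\lambda(p-s\mathbf 1)=\lambda(p)-s$, and its zero set is $\partial K$. If $\lambda(p)<0$ for some $p\in P$, then $p$ would be smaller in every component than a point of $F$, and hence than a point of $P$, which is impossible. Thus $\lambda$ vanishes on $P$, and by continuity on $F$.

Let $x'\in Y$ dominate $y$. Minimizing $\langle\mathbf 1,\cdot\rangle$ over the compact set $Y\cap(x'-\mathbb R^m_+)$ gives $x\in P$ with $x'-x\in\mathbb R^m_+$. Then $y-x\in D(y)$, and $x\neq y$ because $\langle y-x,y\rangle\ge\langle y-x',y\rangle>0$.

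The convex function $\mu(t)=\lambda(y+t(x-y))$ vanishes at $0$ and $1$, so $\mu(t)\ge0$ for $t\ge1$. For these $t$, define
$$b(t)=y+t(x-y)-\mu(t)\mathbf 1\in\partial K.$$
Then $y-b(t)=t(y-x)+\mu(t)\mathbf 1\in D(y)$. As $\lambda(x)=\lambda(y)$, the nonzero vector $x-y$ is not a multiple of $\mathbf 1$. Hence $b(t)\ne y$, so $b(t)\prec y$, and $\|b(t)\|\to\infty$ as $t\to\infty$. Since $b(1)=x\in F$, there is a largest $t^*\ge1$ with $b(t^*)\in F$. The point $b(t^*)$ belongs to $R$ and dominates $y$. □

**Remark 4** For $m=2$, the curve $\partial K$ is parametrized by $p_1-p_2$, and this quantity is strictly monotone and unbounded along $b(t)$. Thus $b(t^*)$ is one of the two lexicographic optima. Comparison with these two points therefore suffices for every $\gamma$. For $\gamma\equiv1$, Engau (2008, Theorem 2) shows in addition that one of the two comparisons is redundant.

**Remark 5** Let $Y=\{y\in\mathbb R^m_+:\varphi(y)\ge1\}$, where $\varphi$ is continuous, convex and strictly increasing in each variable on $\mathbb R^m_+$, and $\varphi(0)<1$. Then $P=\{y\in\mathbb R^m_+:\varphi(y)=1\}$ is compact, and $K=\{p:\varphi(p^+)\le1\}$ is convex, where $p^+$ is the positive part of $p$. Every positive point of $\partial K$ lies in $P$. If $x\in P$ and $x_j=0$, then $x-\varepsilon e^j\in\partial K\setminus P$ for $\varepsilon>0$. Hence the rim consists exactly of the partially ideal Pareto outcomes.

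Unless P = NP, the polynomial test in Remark 2 has no counterpart for the concave sets of the next theorem. The reduction follows the familiar route from combinatorial problems to norm maximization (compare Bodlaender et al. 1990).

**Theorem 5** *Fix a rational constant $\gamma\in(0,1]$. For a rational matrix $A$ with $m\ge2$ columns, $A\mathbf 1=0$, and $\|Ae^i\|_1<1$ for all $i$, let*
$$Y_A=\{y\in\mathbb R^m_+:\langle\mathbf 1,y\rangle+\|Ay\|_1\ge m\}.$$
*Then $Y_A$ has ideal point $0$ and a compact $\mathbb R^m_+$-concave Pareto set containing $\mathbf 1$. Given $A$, it is coNP-complete to decide whether $\mathbf 1\in\mathrm N(Y_A,\mathcal D)$.*

*Proof* The set $Y_A$ contains all $me^i$, and the bound on the columns makes its defining function strictly increasing in each variable. The first statement thus follows from Remark 5.

The point $\mathbf 1$ is dominated exactly if some $d\ne0$ satisfies
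$$\gamma\|d\|\le\langle\mathbf 1,d\rangle\le\|Ad\|_1,$$
because $\mathbf 1-d\in\mathbb R^m_+$ can be achieved by scaling. Write $d=u+(\sigma/m)\mathbf 1$ with $u\perp\mathbf 1$, and put $\kappa=\gamma(1-\gamma^2/m)^{-1/2}\le\sqrt2$. The inequalities become $\kappa\|u\|\le\sigma\le\|Au\|_1$, and $d\ne0$ then forces $u\ne0$. Now $\|Au\|_1=\max_s\langle A^Ts,u\rangle$, where $s$ ranges over the vectors with entries $\pm1$, and every $A^Ts$ is orthogonal to $\mathbf 1$. Hence
$$\mathbf 1\notin\mathrm N(Y_A,\mathcal D)\iff\|A^Ts\|^2\ge\kappa^2\ \text{ for some such }s.\tag{5}$$
This proves membership in coNP.

It is NP-complete to decide whether a graph has a cut with at least $k$ edges (Garey et al. 1976), and $k$ may be assumed to lie between $2$ and the number of edges. Let $B$ be an oriented vertex-edge incidence matrix of the graph. Bisection finds in polynomial time a rational $\varepsilon>0$ with
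$$8\varepsilon^2(k-1)<\kappa^2\le8\varepsilon^2k.$$
Then $\varepsilon<1/2$, so $A=\varepsilon[B,-B]$ is admissible. Moreover, $\|A^Ts\|^2$ equals $8\varepsilon^2$ times the number of edges in the cut defined by $s$. By (5), $\mathbf 1$ is dominated exactly if some cut has at least $k$ edges. □

## 5 Examples

The three bicriteria examples of Engau (2008, Sect. 5) can now be solved for every $m\ge2$ and every constant $\gamma\in(0,1]$. In the first two, $y^c>0$, so Lemma 1 excludes all partially ideal outcomes.

**Example 3** Let $Y=\{y:\|y-\mathbf 1\|\le1\}$. The Pareto outcomes are $y=\mathbf 1-n$ with $n\in\mathbb R^m_+$ and $\|n\|=1$. The only supporting hyperplane at $y$ has normal $n$ and contains no other outcome. Since $\|y\|^2-\langle n,y\rangle^2=m-\langle n,\mathbf 1\rangle^2$, Theorem 1 gives
$$\mathrm N(Y,\mathcal D)=\Big\{\mathbf 1-n:\ n\in\mathbb R^m_+,\ \|n\|=1,\ m-\langle n,\mathbf 1\rangle^2\le\gamma^2\big(1-\max_i n_i\big)^2\Big\}.$$
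For $m=2$ and $\gamma=1$, this is Engau's arc $1/5\le y_1,y_2\le2/5$.

**Example 4** Let $Y=\{y\in\mathbb R^m_+:\langle\mathbf 1,y\rangle\ge1\}$. At a positive Pareto outcome, the only supporting hyperplane has foot $c=\mathbf 1/m\in Y$. Case (ii) of Theorem 1 therefore never occurs, and
$$\mathrm N(Y,\mathcal D)=\{y:\langle\mathbf 1,y\rangle=1,\ \|y-c\|<\gamma y_{\min}\}.$$
This example also shows that no point of the rim can be omitted in Theorem 4. Given $x\in R$, the intermediate value theorem provides $t>0$ such that $y=c+t(c-x)$ satisfies $\|y-c\|=\gamma y_{\min}$. By Lemma 3, the outcomes dominating $y$ form the segment $(y,x]$, whose only rim point is $x$.

**Example 5** Let $Y=\{y\in\mathbb R^m_+:\|y\|\ge1\}$. Distinct Pareto outcomes satisfy $\langle y-x,y\rangle=\|y-x\|^2/2$, so $x\prec y$ exactly if $\|y-x\|\ge2\gamma y_{\min}$. In particular, all partially ideal Pareto outcomes are dominated. The largest distance from $y$ to a rim point is $\sqrt{2-2y_{\min}}$, attained at a unit vector $e^j$. Theorem 4 gives
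$$\mathrm N(Y,\mathcal D)=\{y\in\mathbb R^m_+:\|y\|=1,\ 2\gamma^2y_{\min}^2+y_{\min}>1\}.$$
For $\gamma=1$, the condition is $y_{\min}>1/2$. Since $y_{\min}\le m^{-1/2}$, the nondominated set is empty for all $m\ge4$ and all $\gamma$.

## 6 Conclusion

Both of Engau's geometric tests extend to any number of criteria, but the convex and concave cases then behave very differently. For closed convex problems and a constant parameter, a nonempty nondominated set is contractible, and one convex program leads from any dominated outcome to a nondominated outcome that is preferred to it. Among continuous choices of the parameter, pseudomonotonicity is exactly what these properties require. For bounded concave Pareto sets, the rim decides the status of every Pareto outcome that is not partially ideal, but the decision can be computationally hard, and the model may reject every outcome.

It remains open which concave problems admit nondominated outcomes, and whether Theorems 2 and 3 have counterparts for cones defined by other norms.

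## References

Bodlaender, H.L., Gritzmann, P., Klee, V., van Leeuwen, J.: Computational complexity of norm-maximization. Combinatorica **10**, 203–225 (1990)

Eichfelder, G.: Optimal elements in vector optimization with a variable ordering structure. J. Optim. Theory Appl. **151**, 217–240 (2011)

Eichfelder, G.: Variable Ordering Structures in Vector Optimization. Springer, Berlin (2014)

Eichfelder, G., Ha, T.X.D.: Optimality conditions for vector optimization problems with variable ordering structures. Optimization **62**, 597–627 (2013)

Eichfelder, G., Kasimbeyli, R.: Properly optimal elements in vector optimization with variable ordering structures. J. Glob. Optim. **60**, 689–712 (2014)

Engau, A.: Variable preference modeling with ideal-symmetric convex cones. J. Glob. Optim. **42**, 295–311 (2008)

Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoret. Comput. Sci. **1**, 237–267 (1976)

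Hirsch, C., Shukla, P.K., Schmeck, H.: Variable preference modeling using multi-objective evolutionary algorithms. In: Evolutionary Multi-Criterion Optimization. Springer, Berlin (2011)

Jahn, J.: Bishop-Phelps cones in optimization. Int. J. Optim. Theory Methods Appl. **1**, 123–139 (2009)

Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)

Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)

Luc, D.T.: Theory of Vector Optimization. Springer, Berlin (1989)

Naccache, P.H.: Connectedness of the set of nondominated outcomes in multicriteria optimization. J. Optim. Theory Appl. **25**, 459–467 (1978)

Sawaragi, Y., Nakayama, H., Tanino, T.: Theory of Multiobjective Optimization. Academic Press, Orlando (1985)

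Wendell, R.E., Lee, D.N.: Efficiency in multiple objective optimization problems. Math. Programming **12**, 406–414 (1977)

Yu, P.-L.: A class of solutions for group decision problems. Management Sci. **19**, 936–946 (1973)

Yu, P.-L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J. Optim. Theory Appl. **14**, 319–377 (1974)
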